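# Iterative Optimization on Oracle Machines: The Exact Cost of Continuous Assignment Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block Gauss–Seidel method needs, for each block, an assignment function that picks a minimizer of the block subproblem. Boche, Pohl and Poor found computable objectives that have no computable assignment function. In their examples, every assignment function for the first block is discontinuous. This paper asks how hard the method is when continuous assignment functions do exist. The answer is determined by the dimension $n$ of the largest block. For computable objectives that are convex in each block, computing a continuous assignment function takes exactly $2n-1$ Turing jumps in the worst case. Running a convergent iteration and stopping it at a prescribed accuracy takes exactly $2n$ jumps. The existence of a continuous assignment function is $\Pi^0_{2n+1}$-complete. All three bounds are attained by smooth, jointly convex functions whose global minimizers form a cube. The first bound is attained even when the continuous assignment function is unique.

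## 1. Introduction

Large optimization problems in engineering are often solved by dividing the variables into blocks and minimizing over one block at a time. If a subproblem has several solutions, an implementation needs a rule that chooses one of them from the values of the other blocks. Boche, Pohl and Poor [1] call such a rule an *assignment function*. They ask whether it can be computed on a Turing machine, and whether the resulting iteration can be stopped with a guaranteed error.

Both examples in [1] have only discontinuous assignment functions for the first block. This obstruction is topological. A machine that works with approximations of arbitrary real inputs always computes a continuous map, whatever oracle it has. Conversely, every continuous map on a cube is computable with some oracle. It is therefore natural to ask: *if the Gauss–Seidel method can be implemented with some oracle, which oracle is needed?*

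One might expect that the halting problem suffices, at least for convex functions. We show that every additional dimension of a block costs two further Turing jumps. For blocks of dimension at most $n$, the exact worst cases are as follows.

| Task | Complexity | Result |
|---|---|---|
| Compute a continuous assignment function | $\emptyset^{(2n-1)}$ | Theorems 4.1 and 4.2 |
| Run and stop a convergent iteration | $\emptyset^{(2n)}$ | Proposition 5.1 and Theorem 5.2 |
| Decide whether a continuous assignment function exists | $\Pi^0_{2n+1}$-complete | Theorem 4.3 |

The earlier results known to us lie much lower in this hierarchy. A single computable convex function on a cube always has a computable minimizer [8]. Finding one uniformly becomes strictly harder as the dimension grows [7], but one jump suffices in every dimension. The non-computable rates of the fixed point iterations in [11] also need only one jump. The non-computability of optimizer maps in [9] rests on discontinuity, as in [1]. Failure of convergence of the Gauss–Seidel method is a separate phenomenon, treated in [2].

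Our tools come from selection theory. We use Michael's approximation scheme [10] and the derived mappings of Brown [3], who showed that $n$ derivations decide whether a continuous selection into $\mathbb R^n$ exists. For affine values, the derivation is the Glaeser refinement. Fefferman and Kollár [5] use it to express continuous solutions of linear equations by iterated limits. A cost of two quantifiers per derivation is familiar from the Cantor–Bendixson derivative [4]. These works do not determine Turing degrees of selections or of the iterations that they drive.

Sections 2 and 3 fix the notation and state the questions. Section 4 treats assignment functions, and Section 5 treats the limit of the iteration. Section 6 extends the lower bound to unique continuous assignment functions, and Section 7 discusses the results. The appendix constructs the auxiliary function used in Sections 4 and 5.

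## 2. Notation and preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $I=[-1,1]$. Distances are taken in the maximum norm. A *rational box* is a nonempty product of bounded intervals with rational endpoints.

### 2.1. Computability with oracles

We refer to [12] for computable analysis and to [13] for the arithmetical classes $\Sigma^0_k$ and $\Pi^0_k$. The class $\Pi^0_0$ consists of the decidable relations.

A function on a cube is *computable* if a machine outputs, on input $j$, a rational polynomial that approximates it uniformly within $2^{-j}$. These are the computable continuous functions of [1]. Their minimum values over closed rational boxes are uniformly computable. A function is *computably smooth* if it is $C^\infty$ and its partial derivatives are uniformly computable on the closed rational boxes in its domain.

An object is *$k$-computable* if it is computable with the oracle $\emptyset^{(k)}$, the $k$-th Turing jump of the empty set. The number
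$$\Omega_k=\sum_{i\in\emptyset^{(k)}}4^{-i}\in I$$
is $k$-computable, and every oracle that computes it also computes $\emptyset^{(k)}$.

By Post's theorem, $\emptyset^{(k)}$ decides every $\Sigma^0_k$ relation and enumerates exactly the $\Sigma^0_{k+1}$ relations. By the limit lemma, a real number is $(k+1)$-computable if and only if it is the limit of a $k$-computable sequence of rationals. This also holds uniformly for sequences of real numbers.

We need two classical normal forms (cf. [6]).

**Lemma 2.1.** *Let $k\ge0$.*

1. *Every $\Sigma^0_{k+1}$ relation has the form $\exists v\,P(z,v)$, where $P\in\Pi^0_k$ and each $z$ has at most one witness $v$.*
2. *Every $\Pi^0_{k+2}$ relation has the form "$P(z,v)$ holds for infinitely many $v$", where $P\in\Pi^0_k$.*

*Proof.* (1) For $k=0$, use the least witness. For $k>0$, being the least witness is the conjunction of a $\Pi^0_k$ statement and a $\Sigma^0_k$ statement. By induction, the second statement has a unique witness of its own when it holds. Pair the two witnesses.

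(2) Write the relation as $\forall u\,A(z,u)$ with $A\in\Sigma^0_{k+1}$. Apply (1) to $\forall u'\le u\,A(z,u')$. The original relation holds if and only if there are infinitely many pairs consisting of some $u$ and its witness. ∎

## 3. Block optimization with continuous assignment functions

Let $f$ be a computable function on $I^{n_1}\times\dots\times I^{n_r}$, $r\ge2$, that is convex in each block. Other computable rectangles reduce to this case by an affine change of variables.

When one block is under consideration, we denote it by $y\in I^n$ and collect the other variables in $x\in I^d$. The set of block minimizers
$$\mathcal M(x)=\operatorname*{arg\,min}_{y\in I^n}f(y,x)$$
is nonempty, compact and convex.

**Definition 1** ([1]). An *assignment function* for this block is a map $G:I^d\to I^n$ with $G(x)\in\mathcal M(x)$ for all $x$.

Given assignment functions $G_1,\dots,G_r$, one *sweep* of the Gauss–Seidel method replaces the blocks in turn by the values of these functions at the current values of the other blocks. We study three questions.

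**Question 1.** If a block has a continuous assignment function, which oracle computes one?

**Question 2.** How hard is it to decide whether a block has a continuous assignment function?

**Question 3.** Which minimizers can the method be forced to approach when it uses continuous assignment functions, and which oracle can stop it?

## 4. Computability of continuous assignment functions

The first two theorems answer Question 1, and the third answers Question 2. Throughout, $n\ge1$ is arbitrary.

**Theorem 4.1.** *Let $f:I^n\times I^d\to\mathbb R$ be computable and convex in the first block. If this block has a continuous assignment function, then it has a $(2n-1)$-computable one.*

**Theorem 4.2.** *Let $\xi\in I$ be $(2n-1)$-computable. There is a computably smooth function $f_1:I^n\times I\to\mathbb R$ with the following properties.*

1. *$f_1$ is jointly convex, and it is a polynomial of degree at most two in the first block.*
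2. *The set of global minimizers is $I^n\times\{0\}$.*
3. *The only assignment function for the second block is $G_2=0$.*
4. *The first block has continuous assignment functions, and all of them satisfy $G_1(0)=(\xi,0,\dots,0)$.*

**Theorem 4.3.** *The set of programs of computable functions on $I^n\times I$ that are convex in the first block, and have a continuous assignment function for it, is $\Pi^0_{2n+1}$-complete. Hardness already holds for computably smooth, jointly convex functions.*

*Remark 1.* Take $\xi=\Omega_{2n-1}$ in Theorem 4.2. Then every oracle that computes an assignment function for the first block computes $\emptyset^{(2n-1)}$. Thus Theorem 4.1 is optimal.

*Remark 2.* For $f_1$, as for the examples in [1], the method arrives at $(G_1(0),0)$ after two sweeps from any initial point. In [1], the value $G_1(0)$ may be chosen to be $0$. For $f_1$, every continuous implementation ends at the same prescribed point.

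### 4.1. Reachability of higher order

The notion of reachability in [1] concerns one-sided limits of block minimizers. We need approach from all directions at once, and we need to iterate it.

Let $X$ be a metric space. Let $F$ assign to each $x\in X$ a closed convex subset, possibly empty, of a fixed bounded set in a Euclidean space.

**Definition 2** ([3]). The *derived map* of $F$ is
$$F'(x)=\{y:\operatorname{dist}(y,F(x_\nu))\to0\text{ for every sequence }x_\nu\to x\},$$
where $\operatorname{dist}(y,\emptyset)=\infty$. We put $F^{(0)}=F$ and $F^{(k+1)}=(F^{(k)})'$.

The set $F'(x)$ is a closed convex subset of $F(x)$, and it depends only on the values of $F$ near $x$. If $G$ is continuous and $G(x)\in F(x)$ for all $x$, then $G(x)\in F^{(k)}(x)$ for all $x$ and $k$.

Part (2) of the next lemma is due to Brown [3]. Part (1) will save two jumps in Theorem 4.1. We prove both parts together.

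**Lemma 4.4.** *Suppose that the values of $F$ lie in an affine subspace $E$ of dimension $n\ge0$, and that $F^{(n)}(x)\ne\emptyset$ for all $x$.*

1. *Let $n\ge1$, let $U\subset X$ be open, and let $B$ be compact and convex. If $F^{(n-1)}(x)$ meets $B$ for all $x\in U$, then so does $F^{(n)}(x)$.*
2. *$F^{(n+1)}=F^{(n)}$.*

*Proof.* For $n=0$, the map $F$ is constant. Let $n\ge1$ and assume (2) in dimension $n-1$.

Suppose that (1) fails at $x_0\in U$. By strict separation, there is an affine function $\lambda$ with $\lambda\le-1$ on $B$ and $\lambda\ge2$ on the nonempty set $F^{(n)}(x_0)$. For all $x$ in some open neighborhood $V\subset U$ of $x_0$, the set $F^{(n-1)}(x)$ then contains a point with $\lambda\ge1$ and a point with $\lambda\le-1$. In particular, $L=E\cap\{\lambda=0\}$ has dimension $n-1$.

Let $\Lambda$ be the Lipschitz constant of $\lambda$, and let $D$ bound the diameters of the values of $F$. For $C=F^{(j)}(x)$ with $x\in V$ and $j\le n-1$, we claim that
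$$\operatorname{dist}(y,C\cap L)\le(1+\Lambda D)\operatorname{dist}(y,C),\qquad y\in L.\tag{4.1}$$
Indeed, let $c\in C$ be nearest to $y$. Join $c$ to a point $c'\in C$ with $\lambda(c)\lambda(c')\le0$ and $|\lambda(c')|\ge1$. The segment meets $L$ after a fraction at most $|\lambda(c)|\le\Lambda\|c-y\|$ of its length. This proves (4.1).

Put $K(x)=F(x)\cap L$ for $x\in V$. By (4.1) and induction on $j$,
$$K^{(j)}(x)=F^{(j)}(x)\cap L,\qquad x\in V,\quad j\le n.$$
Hence $K^{(n-1)}$ has nonempty values on $V$, while $K^{(n)}(x_0)=\emptyset$. This contradicts (2) in dimension $n-1$ and proves (1).

For (2), let $y\in F^{(n)}(x_0)$ and let $B$ be a closed ball of arbitrary positive radius around $y$. Then $F^{(n-1)}(x)$ meets $B$ for all $x$ near $x_0$. By (1), so does $F^{(n)}(x)$. Therefore $y\in F^{(n+1)}(x_0)$. ∎

Now let $f$ be as in Theorem 4.1 and let $X=I^d$. For an open rational box $U\subset\mathbb R^d$ and a closed rational box $B\subset\mathbb R^n$, define
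$$E_k(B)=\{x\in X:\mathcal M^{(k)}(x)\cap B=\emptyset\},\qquad N_k(U,B)\iff U\cap E_k(B)\ne\emptyset .$$

**Lemma 4.5.** *The relation $N_k$ is $\Sigma^0_{2k+1}$, uniformly in a program for $f$.*

*Proof.* Let $k=0$. If $B$ misses $I^n$, then $N_0(U,B)$ says that $U$ meets $X$. Otherwise it says that
$$\min_{y\in B\cap I^n}f(y,x)>\min_{y\in I^n}f(y,x)$$
for some $x\in U\cap X$. By continuity, $x$ may be taken rational. So $N_0$ is $\Sigma^0_1$.

By Definition 2, $y\notin\mathcal M^{(k+1)}(x)$ if and only if $x\in\overline{E_k(B')}$ for some closed rational box $B'$ with $y$ in its interior. Since $B$ is compact, $N_{k+1}(U,B)$ is therefore equivalent to the following statement. There are a closed rational box $Q\subset U\cap X$ and closed rational boxes $B_1,\dots,B_m$, whose interiors cover $B$, such that
$$Q\cap\overline{E_k(B_1)}\cap\dots\cap\overline{E_k(B_m)}\ne\emptyset.\tag{4.2}$$

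Since $Q$ is compact, (4.2) holds if and only if every finite cover of $Q$ by open rational boxes has a member $U'$ with $N_k(U',B_i)$ for all $i\le m$. Inclusions and finite covers of rational boxes are decidable. Thus (4.2) is $\Pi^0_{2k+2}$, and $N_{k+1}$ is $\Sigma^0_{2k+3}$. ∎

### 4.2. Proofs of the theorems

*Proof of Theorem 4.1.* We use only that $H=\mathcal M^{(n)}$ has nonempty values. Lemma 4.4 gives $H'=H$ and $N_n=N_{n-1}$. By Lemma 4.5, the oracle $\emptyset^{(2n-1)}$ therefore decides whether $H(x)$ meets $B$ for all $x\in U\cap X$.

Following Michael [10], we construct maps $g_j:X\to I^n$, each given by finitely many rational data, with
$$\operatorname{dist}(g_j(x),H(x))\le2^{-j},\qquad\|g_{j+1}(x)-g_j(x)\|\le2^{1-j}.\tag{4.3}$$
Put $g_0=0$. Given $g_j$, search for a finite cover of $X$ by open rational boxes $U_i$, and for rational points $y_i\in I^n$, such that

- $\operatorname{dist}(y_i,H(x))\le2^{-j-1}$ for all $x\in U_i\cap X$;
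- $\|y_i-g_j(x)\|<2^{1-j}$ for all $x\in\overline{U_i}\cap X$.

The oracle decides the first condition, and the second is semidecidable.

To see that the search ends, fix $x_0\in X$. Choose $w\in H(x_0)$ within $2^{-j}$ of $g_j(x_0)$, and a rational $y\in I^n$ within $2^{-j-2}$ of $w$. Since $H'=H$ and $g_j$ is continuous, both conditions hold for $y$ on a small box around $x_0$. Finitely many such boxes cover $X$.

Let $g_{j+1}(x)$ be the convex combination of the $y_i$ with weights proportional to $\operatorname{dist}(x,\mathbb R^d\setminus U_i)$. Convexity of $H(x)$ gives (4.3). The limit of the $g_j$ is $(2n-1)$-computable and takes its values in $H(x)\subset\mathcal M(x)$. ∎

*Proof of Theorem 4.2.* Apply Lemma A.3 to $\xi$ with $\delta=1$, and let $h$ be the resulting function from Lemma A.2. Put
$$f_1(y,x)=h(y,x)^2+x^2.\tag{4.4}$$
Property 1 follows from Lemma A.2(2) and the fact that $h$ is affine in $y$. Since $h(y,0)=0$, we have $f_1(y,0)=0$, while $f_1(y,x)>0$ for $x\ne0$. This gives Properties 2 and 3. By Lemma A.2(1), $\mathcal M(x)$ is the zero set of $h(\cdot,x)$ in $I^n$. Property 4 now follows from Lemma A.2(3) and (4). ∎

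*Proof of Theorem 4.3.* It is a $\Pi^0_2$ condition that a program describes a computable function that is convex in $y$. By the proof of Theorem 4.1, such a function has a continuous assignment function if and only if $\mathcal M^{(n)}$ has no empty value. This is the negation of $N_n((-2,2),I^n)$, which is $\Pi^0_{2n+1}$.

Conversely, let $A$ be a $\Pi^0_{2n+1}$ set. By Lemma 2.1(2), there is a $P\in\Pi^0_{2n-2}$ such that $e\in A$ if and only if, for each $u$, only finitely many $v$ satisfy $P(e,u,v)$.

Identify the even numbers $j$ with the pairs $(u,v)$. For such $j$, put $q_j=2^{-u}$, and let $j\in S$ if and only if $P(e,u,v)$. For odd $j$, put $q_j=0$ and let $j\in S$. Then $q_j$ converges along $S$ if and only if $e\in A$. By Lemma A.2, the function (4.4) for these data is computable uniformly in $e$. It has a continuous assignment function for the first block exactly when $e\in A$. ∎

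## 5. Reachability of global minimizers

We turn to Question 3. Theorem 4.1 gives an upper bound.

**Proposition 5.1.** *Let $f$ be computable and convex in each block. Suppose that every block has dimension at most $n$ and has a continuous assignment function. Then continuous assignment functions can be chosen with the following property. Whenever the iteration from a computable initial point converges, $\emptyset^{(2n)}$ computes its limit and an index from which on any prescribed accuracy holds.*

*Proof.* Choose the assignment functions by Theorem 4.1. The iterates $z^{(k)}$ then form a $(2n-1)$-computable sequence. The statement that $\|z^{(k)}-z^{(l)}\|>2^{-M}$ for some $k,l\ge K$ is $\Sigma^0_{2n}$. Given $M$, the oracle $\emptyset^{(2n)}$ finds a $K$ for which it fails. ∎

The next theorem shows that the extra jump is needed, and that every number allowed by Proposition 5.1 occurs.

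**Theorem 5.2.** *Let $\xi\in I$ be $2n$-computable. There is a computably smooth function $f_2(y,t_1,s_1,t_2,s_2)$ on $I^n\times I^4$, with five blocks updated in this order, that has the following properties.*

1. *$f_2$ is jointly convex.*
2. *The set of global minimizers is the cube $\{t_1=t_2=0\}$.*
3. *Every block has a continuous assignment function.*
4. *For every choice of continuous assignment functions, the iteration from $(0,1,0,\tfrac12,0)$ converges to $(0,0,\xi,0,\xi)$.*

Taking $\xi=\Omega_{2n}$ gives the following consequence.

**Corollary 5.3.** *There are a smooth convex computable problem with blocks of dimension at most $n$, and a rational initial point, for which an oracle can both compute assignment functions and stop the iteration at any prescribed accuracy if and only if it computes $\emptyset^{(2n)}$.*

*Remark 3.* The variables $t_1,t_2$ act as a clock. In each sweep, continuity forces the block $y$ to take the next value of a prescribed $(2n-1)$-computable sequence. The variables $s_1,s_2$ form a weighted sum of these values.

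*Proof of Theorem 5.2.* Put $\delta_k=1/\lceil\sqrt k\rceil$, so that $\delta_k\to0$ and $\sum\delta_k^2=\infty$. Choose a $(2n-1)$-computable sequence of rationals $r_k\in I$ with limit $\xi$. Let $\xi_0=0$, and let $\xi_k$ be the point of $[\xi_{k-1}-\delta_k^2,\xi_{k-1}+\delta_k^2]$ nearest to $r_k$.

Then $\xi_k\in I$ and $\xi_k\to\xi$. Indeed, once all remaining $r_k$ lie in an interval around $\xi$, the sequence $\xi_k$ moves toward this interval by $\delta_k^2$ per step until it enters. It never leaves afterwards.

The numbers $\eta_k=(\xi_k-\xi_{k-1})/\delta_k$ form a $(2n-1)$-computable sequence with $|\eta_k|\le\delta_k$. Lemmas A.2 and A.3, applied to $\eta_k$ and $\delta_k$, give uniformly computably smooth functions $h_k$. They also give continuous maps $g_k:I\to[-\delta_k,\delta_k]^n$ with $h_k(g_k(x),x)=0$.

Let $\gamma(x)=\beta(x+\frac12)$, where $\beta$ is the bump function of the appendix. Then $\gamma(0)>0$ and $\gamma'(0)=0$. Define
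$$W_{2k-1}(y,u,x)=h_k(y,x)^2+\gamma(x)^2u^2,$$
$$W_{2k}(y,u,x)=\gamma(x)^2\big[y_1^2+(u-\delta_ky_1)^2\big].$$
Each $W_m$ vanishes for $|x|\ge\frac34$. With the abbreviations
$$u=s_1-s_2,\qquad\tau=\frac{t_1+t_2}3,\qquad x_m=2^{m+2}\tau-4,\qquad\varepsilon_m=2^{-(m+2)^2},$$
we put
$$f_2=t_1^2-t_1t_2+t_2^2+\sum_{m\ge1}\varepsilon_mW_m(y,u,x_m).\tag{5.1}$$
The condition $|x_m|\le1$ means $\tau\in2^{-m}[\frac34,\frac54]$, and these intervals are pairwise disjoint. The derivatives of order $j$ of the $m$-th term are bounded by $C_j\varepsilon_m2^{j(m+2)}$, with computable constants $C_j$. Hence $f_2$ is computably smooth. We verify the four properties.

1) By Lemmas A.1 and A.2(2), $W_m+x^2/2$ is convex on $I^n\times[-2,2]\times\mathbb R$. Thus $f_2$ is the sum of a convex function and the polynomial $t_1^2-t_1t_2+t_2^2-\frac12\sum\varepsilon_mx_m^2$. The quadratic part of this polynomial is
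$$\Big(\frac94-\sum_{m\ge1}2^{-(m+1)^2}\Big)\tau^2+\frac34(t_1-t_2)^2,$$
which is positive definite in $(t_1,t_2)$. So $f_2$ is convex, and it is strictly convex in $t_1$ and in $t_2$.

2) The series in (5.1) is nonnegative, and it vanishes for $\tau=0$. Hence $f_2\ge0$, with equality exactly when $t_1=t_2=0$.

3) The minimizers in $t_1$ and in $t_2$ are unique, so they depend continuously on the other variables.

Let $\kappa:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-\frac34,\frac34]$, and equal to $0$ outside $(-1,1)$. Since $\delta_k\to0$, the function $\lambda(\tau)=\sum_k\delta_k\kappa(x_{2k})$ is continuous. Let $\pi$ be the nearest point map from $\mathbb R$ to $I$. Then
$$s_1=\pi(s_2+\lambda(\tau)y_1),\qquad s_2=\pi(s_1-\lambda(\tau)y_1)$$
define continuous assignment functions for these two blocks.

For the first block, take
$$G_1=\sum_k\kappa(x_{2k-1})\,g_k(x_{2k-1})+\sum_k\kappa(x_{2k})\Big(\frac{\delta_ku}{1+\delta_k^2},0,\dots,0\Big),$$
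where a term is zero wherever its factor $\kappa$ is zero. The terms have disjoint supports and norms at most $\min(1,2\delta_k)$. Hence $G_1$ is continuous with values in $I^n$. The function $f_2$ depends on $y$ only where $|x_m|<\frac34$ for some $m$. There $\kappa(x_m)=1$, and $G_1$ minimizes $W_m$.

4) Fix any continuous assignment functions. We show by induction that sweep $k$ starts with
$$t_1=2^{2-2k},\qquad t_2=2^{1-2k},\qquad s_1=s_2=\xi_{k-1}.$$
This holds for $k=1$. Since $\gamma'(0)=0$ and $h_k(y,0)=0$, we have $\partial_xW_m(y,u,0)=0$. Consequently, at every point with $\tau=2^{-m}$ for some $m$,
$$\partial_{t_1}f_2=2t_1-t_2,\qquad\partial_{t_2}f_2=2t_2-t_1.\tag{5.2}$$
The five updates of sweep $k$ are as follows.

- *Block $y$.* At the start, $x_{2k-1}=0$. Keep $t_1,s_1,s_2$ fixed and let $t_2$ run through $2^{1-2k}[\frac14,\frac74]\subset I$. Then $x_{2k-1}$ runs through $I$. Along this segment, the assignment function is a continuous solution $g$ of $h_k(g(x),x)=0$. By Lemma A.2(3), the update gives $y=(\eta_k,0,\dots,0)$.
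- *Block $t_1$.* At $t_1=2^{-2k}$ we have $\tau=2^{-2k}$, and the first derivative in (5.2) vanishes. So this is the unique minimizer.
- *Block $s_1$.* Now $x_{2k}=0$. The unique minimizer is $s_1=s_2+\delta_k\eta_k=\xi_k$.
- *Block $t_2$.* At $t_2=2^{-2k-1}$ we have $\tau=2^{-2k-1}$, and the second derivative in (5.2) vanishes. So this is the unique minimizer.
- *Block $s_2$.* Now $x_{2k+1}=0$. The unique minimizer is $s_2=s_1=\xi_k$.

This completes the induction. Since $\eta_k\to0$ and $\xi_k\to\xi$, Property 4 follows. ∎

## 6. Extensions

The function $f_1$ has many continuous assignment functions. The lower bound persists when there is only one.

**Theorem 6.1.** *Let $\xi\in I$ be $(2n-1)$-computable. There is a computably smooth, jointly convex function $f_3$ on $I^n\times I$ that has Properties 2 and 3 of Theorem 4.2 and has exactly one continuous assignment function $G_1$ for the first block. The first component of $G_1(0)$ is $\xi$.*

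*Proof.* In Steps 1–3 we construct a computable function $H\ge0$ on $I^n\times I$ with the following properties:

- $H(\cdot,x)$ is convex and has a zero for each $x$, and $H(\cdot,0)=0$;
- exactly one continuous $g:I\to I^n$ satisfies $H(g(x),x)=0$ for all $x$, and its first component at $0$ is $\xi$.

Step 4 turns $H$ into $f_3$.

A *system in dimension $k$* is a set of pairs $(p,\ell)$, where $p\in\mathbb Q\cap(-1,1)$ and $\ell$ is an affine function on $\mathbb R^k$ with rational coefficients. A *solution* is a continuous $g:I\to I^k$ with $\ell(g(p))=0$ for all these pairs.

*Step 1: Dimension one.* Choose a $(2n-2)$-computable sequence of rationals $r_u\in I$ with limit $\xi$. Let $\varphi$ be the even continuous function on $I$ with $\varphi(1/u)=r_u$ and $\varphi(0)=\xi$ that is affine between consecutive points $1/u$. The pairs $(p,y_1-\varphi(p))$ with $p\ne0$ form a $\Sigma^0_{2n-1}$ system whose only solution is $\varphi$. If $n=1$, take $H(y,x)=|x|\,|y-\varphi(x)|$ and go to Step 4.

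*Step 2: Trading two jumps for one dimension.* Consider a $\Sigma^0_{m+3}$ system in dimension $k$ with exactly one solution. Write it as $\{(p_i,\ell_i):i\in S\}$, where $S\in\Pi^0_{m+2}$ and the sequence $(p_i,\ell_i)$ is computable, with repetitions allowed. After rescaling, $|\ell_i|\le2^{-i}$ on $I^k$. By Lemma 2.1, there is a $T\in\Pi^0_m$ such that $i\in S$ if and only if $T(i,j)$ holds for infinitely many $j$.

Run through the pairs $(i,j)$ in a computable order, and choose nondegenerate closed rational intervals
$$K_{ij}\subset(p_i,\min(1,p_i+2^{-j})).$$
Require the $\nu$-th interval to avoid the first $\nu$ numbers in a fixed enumeration of $\mathbb Q$, as well as all earlier intervals with the same base point $p_i$. Every interval close enough to $p_i$ qualifies. Let $\chi_{ij}$ be the symmetric tent function of height $1$ supported on $K_{ij}$, and put
$$\omega_i=\sum_{j:\,T(i,j)}\chi_{ij},\qquad\Phi(y,x)=\sum_i\omega_i(x)\ell_i(y).$$
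Then $0\le\omega_i\le1$ and $|\Phi|\le1$ on $I^k\times I$. The function $\omega_i$ is continuous away from $p_i$, and it is continuous everywhere if $i\notin S$.

*Claim.* Let $g:I\to I^k$ be continuous. If $g$ solves the system, then $x\mapsto\Phi(g(x),x)$ is continuous. Conversely, if this function agrees with a continuous function on a dense set $D\subset I$, then $g$ solves the system.

If $g$ is a solution, each term $\omega_i\cdot\ell_i(g)$ is continuous, and the series converges uniformly.

For the converse, fix $i\in S$. The terms with base point different from $p_i$ have a sum that is continuous at $p_i$. Hence the sum $\Psi$ of the other terms has a limit as $x\to p_i$ within $D$. This limit is $0$, because $\Psi$ vanishes to the left of $p_i$. For each of the infinitely many $j$ with $T(i,j)$, choose $x_j\in D$ with $\chi_{ij}(x_j)\ge\frac12$. Then $x_j\to p_i$ and $\Psi(x_j)=\chi_{ij}(x_j)\ell_i(g(x_j))$. Thus $\ell_i(g(p_i))=0$, which proves the claim.

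A rational $p$ lies in only finitely many $K_{ij}$, and these can be listed effectively. So $\Phi(\cdot,p)$ has rational coefficients that $\emptyset^{(m)}$ computes from $p$. The pairs
$$\big(p,\;y_{k+1}-\Phi(y_1,\dots,y_k,p)\big),\qquad p\in\mathbb Q\cap(-1,1),$$
therefore form a $\Sigma^0_{m+1}$ system in dimension $k+1$. By the claim, its only solution is $x\mapsto(g(x),\Phi(g(x),x))$, where $g$ is the solution of the old system.

*Step 3: The function $H$.* Apply Step 2 exactly $n-1$ times. In the last application, $m=0$, so $T$ is decidable. With the data of that application, put
$$\kappa_{ir}(x)=\max\big(0,\min(1,2-2^r|x-p_i|)\big),$$
$$\Phi_r=\sum_i(1-\kappa_{ir})\,\omega_i\ell_i,\qquad\rho_r=\sum_i2^{-i}\kappa_{ir}.$$
The functions $\Phi_r$ and $\rho_r$ are computable uniformly in $r$, because $(1-\kappa_{ir})\chi_{ij}=0$ for $j\ge r$. Moreover, $|\Phi-\Phi_r|\le\rho_r$, and $\rho_r(x)\to0$ for irrational $x$. Define
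$$H(y,x)=|x|\sum_{r\ge1}2^{-r}\max\big(0,\;|y_n-\Phi_r(y_1,\dots,y_{n-1},x)|-\rho_r(x)\big).$$
This function is computable and convex in $y$. It vanishes when $y_n=\Phi(y_1,\dots,y_{n-1},x)$, and for irrational $x$ it vanishes only then. The claim, with $D$ the set of irrationals in $I$, gives the required properties of $H$.

*Step 4: Smoothness and joint convexity.* Let $\Gamma$ be the zero set of $H$. It is compact, and its sections $\Gamma_x$ are nonempty and convex. Consider the functions
$$c(y,x)=\ell(y)-a(x-p)^2$$
with $\ell$ affine, $a\ge0$, and all data rational. Such a function is negative on $\Gamma$ if and only if $\max(H,-c)$ has a positive minimum on the cube. So those that are negative on $\Gamma$ can be enumerated as $c_1,c_2,\dots$, with coefficients $a_1,a_2,\dots$.

At every point $(y_0,x_0)$ of the cube outside $\Gamma$, some $c_\nu$ is positive. Indeed, choose an affine $\ell$ that is positive at $y_0$ and negative on $\Gamma_{x_0}$. On the compact set $\Gamma\cap\{\ell\ge0\}$, the coordinate $x$ stays away from $x_0$. Hence $\ell(y)-a(x-x_0)^2$ is negative on $\Gamma$ for large $a$. The strict inequalities persist for nearby rational data.

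Let $\psi$ be the function with $\psi''=\beta$ that vanishes on $(-\infty,0]$. It is convex, and it is positive on $(0,\infty)$. Put
$$f_3(y,x)=x^2+\sum_\nu\varepsilon_\nu\psi(c_\nu(y,x)).$$
Choose the rationals $\varepsilon_\nu>0$ computably and so small that, on the cube, the $\nu$-th term has $C^\nu$-norm at most $2^{-\nu}$ and $\varepsilon_\nu a_\nu\psi'(c_\nu)\le2^{-\nu}$. Then $f_3$ is computably smooth.

With $e$ the unit vector in the $x$-direction, the Hessian of $\psi(c_\nu)$ is
$$\psi''(c_\nu)\nabla c_\nu\nabla c_\nu^{\mathrm T}-2a_\nu\psi'(c_\nu)\,ee^{\mathrm T}.$$
The term $x^2$ compensates the negative parts, so $f_3$ is convex. Finally, $f_3(y,x)\ge x^2$, with equality exactly on $\Gamma$. Thus $\mathcal M(x)=\Gamma_x$. Since $\Gamma_0=I^n$, all assertions follow. ∎

## 7. Summary and discussion

Removing the discontinuities found in [1] does not make the Gauss–Seidel method computable. The remaining difficulty depends on the dimension $n$ of the largest block and not on the number of blocks. Implementing the method, stopping it, and deciding whether an implementation exists require $2n-1$, $2n$ and $2n+1$ Turing jumps, respectively. Already for scalar blocks, the halting problem suffices to implement the method but may fail to stop it. In $f_1$, $f_2$ and $f_3$, by contrast, the origin is a global minimizer.

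The lower bounds use ties in the subproblems, and this is unavoidable. If all block minimizers are unique, the assignment functions are computable, and one jump stops every convergent iteration. Continuity of the rule matters as well. For $f_2$, the discontinuous rule that picks the minimizer of least Euclidean norm produces, from the same initial point, a rational sequence that converges linearly to the origin. Finally, Theorem 5.2 concerns one rational initial point, whereas the limits forced by Theorems 4.2 and 6.1 are reached from every initial point.

## Appendix A. An auxiliary function

Fix a computably smooth $\beta:\mathbb R\to\mathbb R$ that is positive on $(0,1)$, zero elsewhere, and symmetric about $\frac12$, with $|\beta|,|\beta'|,|\beta''|\le\frac1{12}$.

**Lemma A.1.** *Let $b\in C^2(\mathbb R)$ satisfy $|b|,|b'|,|b''|\le\frac1{12}$, and let $\ell$ be affine. Then $(b(x)\ell(z))^2+x^2/4$ has a positive semidefinite Hessian wherever $|\ell(z)|\le3$.*

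*Proof.* Let a dot denote the derivative along a line. Put $\phi=b\ell$ and $v=b'\ell\dot x$. Then
$$(\phi^2)^{\cdot\cdot}=2(\dot\phi+v)^2-6v^2+2bb''\ell^2\dot x^2\ge-\frac{8\cdot9}{144}\,\dot x^2=-\frac{\dot x^2}2.$$
The second derivative of $x^2/4$ along the line is $\dot x^2/2$. ∎

**Lemma A.2.** *Let $0<\delta\le1$, let $(q_j)$ be a computable sequence of rationals in $[-\delta,\delta]$, and let $S\subset\mathbb N$ be an infinite $\Pi^0_{2n-2}$ set. Uniformly in these data, one can construct a computably smooth function $h(y,x)$ on $I^n\times\mathbb R$. It is affine in $y$, vanishes for $x\notin(0,\frac34)$, and has the following properties.*

1. *For every $x$, the function $h(\cdot,x)$ has a zero in $I^n$.*
2. *The function $h^2+x^2/4$ is convex. The derivatives of $h$ have computable bounds that depend only on $n$ and their order.*
3. *If $g:I\to I^n$ is continuous and $h(g(x),x)=0$ for all $x$, then $q_j$ has a limit $\xi$ along $S$, and $g(0)=(\xi,0,\dots,0)$.*
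4. *If $q_j$ converges along $S$, then such a $g$ exists with $\|g\|\le\delta$.*

The idea is the following. Suppose that the equations $y_{k+1}=w\ell(y)$ and $y_{k+1}=-w\ell(y)$ are imposed alternately on intervals that accumulate at a point. Infinitely many of them force $\ell=0$ at that point. Finitely many can be satisfied by a small choice of $y_{k+1}$.

*Proof.* We index the construction by strings $\sigma\in\mathbb N^k$ with $k\le n$, and we write $\sigma j$ for $\sigma$ followed by $j$.

Put $S_1=S$. Repeated use of Lemma 2.1(2) gives sets $S_k\subset\mathbb N^k$ of class $\Pi^0_{2(n-k)}$ such that, for $k<n$:

- if $\sigma\in S_k$, then $\sigma j\in S_{k+1}$ for infinitely many even and infinitely many odd $j$;
- if $\sigma\notin S_k$, then $\sigma j\in S_{k+1}$ for only finitely many $j$.

To obtain both parities, use each witness $v$ for both $j=2v-1$ and $j=2v$. The set $S_n$ is decidable.

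Starting from $p_\emptyset=0$ and $w_\emptyset=1$, define
$$w_{\sigma j}=4^{-j}w_\sigma,\qquad p_{\sigma j}=p_\sigma+2w_{\sigma j},$$
$$J_\sigma=[p_\sigma,p_\sigma+w_\sigma],\qquad O_{\sigma j}=(p_\sigma+w_{\sigma j},\,p_\sigma+4w_{\sigma j}).$$
Then $J_{\sigma j}\subset O_{\sigma j}\subset J_\sigma$, and $p_{\sigma j}\to p_\sigma$ as $j\to\infty$. The intervals $O_\sigma$ for strings of the same length are pairwise disjoint.

Next, define affine functions by
$$\ell_j(y)=y_1-q_j,\qquad\ell_{\sigma j}(y)=y_{k+1}-(-1)^jw_\sigma\ell_\sigma(y)\quad(\sigma\in\mathbb N^k,\ 1\le k<n).$$
For $\sigma\in\mathbb N^k$, the function $\ell_\sigma$ depends only on $y_1,\dots,y_k$. Its coefficients have modulus at most $1$, and it vanishes at $(q_{\sigma_1},0,\dots,0)$. Since $w_\sigma\le\frac14$ for nonempty $\sigma$, induction gives $|\ell_\sigma|\le2$ on $I^n$ and $|\ell_\sigma|\le2\delta$ on $[-\delta,\delta]^n$. Put
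$$h(y,x)=\sum_{\sigma\in S_n}2^{-1/w_\sigma}\,\beta\Big(\frac{x-p_\sigma}{w_\sigma}\Big)\,\ell_\sigma(y).$$

The terms have disjoint supports, and each vanishes for $x\notin(0,\frac34)$. Their derivatives of order $r$ are bounded by $C_r2^{-1/w_\sigma}w_\sigma^{-r}$. For each rational $\varepsilon>0$, only finitely many $\sigma\in\mathbb N^n$ have $w_\sigma\ge\varepsilon$, and these can be listed. Hence the series converges effectively with all derivatives, and the bounds in (2) hold.

1) At most one term is nonzero at a given $x$, and each $\ell_\sigma$ has a zero in $I^n$.

2) Since $2^{-t}t^2\le1$ for $t\ge4$, Lemma A.1 applies whenever $x$ is interior to some $J_\sigma$ with $\sigma\in S_n$. At all other points $h=0$, so the Hessian of $h^2$ is $2\nabla h\nabla h^{\mathrm T}$, which is positive semidefinite.

3) We show by downward induction on $k$ that $\ell_\sigma(g(p_\sigma))=0$ for $\sigma\in S_k$. For $k=n$, the function $\ell_\sigma(g)$ vanishes in the interior of $J_\sigma$, and hence at $p_\sigma$.

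Let $k<n$ and $\sigma\in S_k$. For every $j$ with $\sigma j\in S_{k+1}$, the induction hypothesis gives
$$g_{k+1}(p_{\sigma j})=(-1)^jw_\sigma\ell_\sigma(g(p_{\sigma j})).$$
Taking limits along even $j$ and along odd $j$, we obtain
$$\ell_\sigma(g(p_\sigma))=0,\qquad g_{k+1}(p_\sigma)=0.\tag{A.1}$$
This completes the induction.

In particular, $q_j=g_1(p_j)\to g_1(0)$ along $S$. For $1\le k<n$, each $j\in S$ is the first entry of some $\sigma\in S_k$, and then $p_\sigma\in J_j$. These points tend to $0$ as $j\to\infty$, so (A.1) gives $g_{k+1}(0)=0$.

4) Let $\xi$ be the limit. Choose continuous functions $\chi_\sigma:I\to[0,1]$ that equal $1$ on $J_\sigma$ and vanish outside $O_\sigma$. We construct continuous components $g_k$ with $|g_k|\le\delta$ such that
$$\ell_\sigma(g(x))=0\qquad\text{for }\sigma\in S_k,\ x\in J_\sigma.\tag{A.2}$$
For $k=1$, take $g_1=\xi+\sum_{j\in S}(q_j-\xi)\chi_j$. This series converges uniformly, and $|g_1|\le\delta$. Given $g_1,\dots,g_k$, put
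$$g_{k+1}=\sum_{\sigma j\in S_{k+1}}(-1)^jw_\sigma\,\chi_{\sigma j}\,\ell_\sigma(g_1,\dots,g_k).$$
At most one term is nonzero at each point, and each term is bounded by $2\delta w_\sigma\le\delta$.

If $\sigma\in S_k$, all terms belonging to $\sigma$ vanish identically, by (A.2) and $O_{\sigma j}\subset J_\sigma$. If $\sigma\notin S_k$, only finitely many terms belong to $\sigma$. Thus, for each $\varepsilon>0$, only finitely many terms have supremum norm above $\varepsilon$. The series converges uniformly, so $g_{k+1}$ is continuous. It satisfies (A.2) for $k+1$ by construction.

Finally, (A.2) for $k=n$ gives $h(g(x),x)=0$ for all $x$. ∎

**Lemma A.3.** *Let $\delta\in(0,1]$ be rational, and let $\xi\in[-\delta,\delta]$ be $(2n-1)$-computable. The data of Lemma A.2 can be chosen so that $q_j\to\xi$ along $S$. The choice is uniform for a $(2n-1)$-computable sequence of numbers $\xi$ with a computable sequence of rational bounds $\delta$.*

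*Proof.* The limit lemma gives a $(2n-2)$-computable sequence of rationals $r_u\in[-\delta,\delta]$ with limit $\xi$. The relation $r_u=q$ is $\Sigma^0_{2n-1}$. By Lemma 2.1(1), it has the form $\exists v\,P(u,q,v)$, with $P\in\Pi^0_{2n-2}$ and unique witnesses.

Let $j$ index a computable list, without repetitions, of all triples $(u,q,v)$ with $q\in\mathbb Q\cap[-\delta,\delta]$. Put $q_j=q$, and let $j\in S$ if and only if $P(u,q,v)$. Each $u$ occurs in exactly one triple of $S$, and for that triple $q_j=r_u$. Hence $S$ is infinite and $q_j\to\xi$ along $S$. Every step allows an additional integer parameter, which gives the uniform statement. ∎
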